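# MAX FUNCTIONS AND REGULARITY ALONG STRATA

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Clarke's theorem on the function $\max\{g(x,u):u\in U\}$, $x\in R^n$, is extended to Lipschitz functions $g$ that are regular only along the tangent spaces of countably many $C^k$ manifolds compatible with the compact set $U\subset R^d$. For $k\ge d$, the formulas for the directional derivative and the generalized gradient, written with multipliers, are shown to hold outside a null set of dimension at most $n-1+d/k$. A chain rule is obtained along every absolutely continuous curve. The bounds on smoothness and dimension are sharp. For definable $U$, the results are applied to definable Lipschitz functions of smooth maps and to smooth max-min problems.

**Introduction.** Much of sensitivity analysis rests on the principle that a maximum may be differentiated at its maximizers. Danskin [6] proved this for smooth functions. Clarke [4, Theorem 2.1] proved it for Lipschitz functions that are *regular*, meaning that their one-sided and generalized directional derivatives agree. Regularity already fails for the minimum of two smooth functions, and therefore in max-min problems. Pauwels [11] found a substitute, valid almost everywhere along each curve, for data definable in an o-minimal structure. That hypothesis in turn excludes most smooth functions.

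One would like a theorem containing both results and covering smooth max-min problems as well. We obtain one by requiring regularity only along certain subspaces, supplied by countably many $C^k$ maps. The resulting formulas hold outside an explicit exceptional set, which is empty in Clarke's case. When $k$ is large enough, this set is null, and a chain rule holds even along curves lying inside it.

The main tool is a version of Sard's theorem along arbitrary absolutely continuous curves (§1). The theorem on max functions is in §2. Its hypotheses are verified for composite and max-min functions in §3, and §4 shows that its numerical bounds cannot be improved.

We use the notation of [4]. Thus $\partial f(x)$ is the convex hull of the limits of gradients at $x$, its support function is $f^\circ(x;\cdot)$, and $f'(x;\cdot)$ is the one-sided directional derivative. The distance to $U$ is $d_U$. For $u\in U$, the set $\partial d_U(u)$ contains $0$, and the closed cone it generates is the normal cone $N_U(u)$. A multifunction is u.s.c. if its graph is sequentially closed. A *curve* is an absolutely continuous map on $[0,1]$, and dimension means Hausdorff dimension. Throughout, $k,n\ge1$ and $d,e\ge0$ are integers.

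**1. Fields of subspaces.** We begin with the objects along which regularity will be assumed.

(1.1) DEFINITION. Let a linear subspace $S(z)$ of $R^m$ be given for each $z$ in a set $A\subset R^m$. We call $S$ a *field of type* $(k,e)$ on $A$ if there is a countable family of $C^k$ maps $\sigma$, from open subsets of Euclidean spaces into $R^m$, such that for each $z\in A$ some $\sigma$ and some $\omega$ satisfy
$$\sigma(\omega)=z,\qquad \operatorname{Im}D\sigma(\omega)=S(z),\qquad \dim\ker D\sigma(\omega)\le e.$$

The tangent spaces of a countable partition into $C^k$ submanifolds form a field of type $(k,0)$. No local finiteness or Whitney condition is required. Note also that a linear map which is injective on $A$ and on each $S(z)$ carries $S$ to a field of the same type.

(1.2) LEMMA. *If $F$ is a $C^k$ map from an open subset of $R^m$ to $R^q$, then $\ker DF(z)$ is a field of type $(k,0)$ on $\{F=0\}$.*

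PROOF. For $I\subset\{1,\dots,q\}$, the points at which the $F_i$, $i\in I$, vanish and have independent gradients form a $C^k$ submanifold. Given a zero $z$ of $F$, choose $I$ so that these gradients are a basis for the span of all the $\nabla F_i(z)$. The corresponding submanifold contains $z$ and has tangent space $\ker DF(z)$ there. Q.E.D.

(1.3) PROPOSITION. (1) *For $1\le i\le q$, let $S_i$ be a field of type $(k,e_i)$ on $A_i\subset R^{m_i}$, and let $G_i:R^m\to R^{m_i}$ be $C^k$. Then*
$$S(z)=\{h:DG_i(z)h\in S_i(G_i(z))\text{ for all }i\}$$
*is a field of type $(k,\sum e_i)$ on $\bigcap G_i^{-1}(A_i)$.*

(2) *Let $S$ be a field of type $(k,e)$ on $A\subset R^m\times R^d$, $m\ge1$, and let $\pi$ be the projection onto $R^m$. Then $L(x)=\bigcap\{\pi S(x,u):(x,u)\in A\}$ is a field of type $(k,m(d+e))$ on $\pi A$.*

PROOF. For each choice of maps $\sigma_i$ belonging to the $S_i$, apply (1.2) to
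$$F(z,\omega_1,\dots,\omega_q)=(G_i(z)-\sigma_i(\omega_i))_{i\le q}.$$
Compose the resulting maps with the projection onto $z$. At the points $\omega_i$ provided by (1.1), this projection sends $\ker DF$ onto $S(z)$, with kernel $\{0\}\times\prod\ker D\sigma_i(\omega_i)$. This proves (1).

In (2), the intersection is attained by $m$ of the subspaces, say those at $u_1(x),\dots,u_m(x)$, with repetitions allowed. The maps $\pi\circ\sigma$ show that each $\pi S(x,u_i(x))$ is a field of type $(k,d+e)$. Now apply (1) with every $G_i$ the identity. Q.E.D.

(1.4) LEMMA. *Given $m$ and $k$, there is $\Lambda\ge1$ with the following property. If $H$ is a polynomial of degree at most $k$ on $R^m$ and $\eta>0$, then $\{|\nabla H|\le\eta\}$ is the union of at most $\Lambda$ sets, on each of which $H$ has Lipschitz constant at most $\Lambda\eta$.*

PROOF. We use the quasi-convex decomposition of Kurdyka and Parusiński [10]. It states that a semialgebraic subset of $R^m\times R^q$ is a finite union of sets $Y_i$ such that any two points $z,z'$ of a section $\{z:(z,c)\in Y_i\}$ are joined in that section by an arc of length at most $C(m)|z-z'|$. Apply this to the set $\{|\nabla H(z)|\le\eta\}$, taking for $c$ the number $\eta$ and the coefficients of $H$. Then integrate $\nabla H$ along the arcs. Q.E.D.

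(1.5) THEOREM. *Let $\sigma$ be a $C^k$ map from an open subset of a Euclidean space to $R^m$, and let $\gamma$ be a curve in $R^m$. Then for almost all $t$ we have*
$$\dot\gamma(t)\in\operatorname{Im}D\sigma(\omega)$$
*for every $\omega$ such that $\sigma(\omega)=\gamma(t)$ and $\dim\ker D\sigma(\omega)\le k$.*

REMARK. For $m=1$ and $\gamma(t)=t$, this is the Morse–Sard theorem with its optimal smoothness. In general we cannot straighten $\gamma$ without destroying the smoothness of $\sigma$. The idea of applying semialgebraic geometry to Taylor polynomials is due to Yomdin [17].

PROOF. It suffices to treat points $\omega$ of a fixed rank $\rho<m$, with kernel of dimension $l\le k$. They are covered by countably many neighborhoods on each of which, after a $C^k$ change of variables and a permutation of the coordinates of $R^m$,
$$\sigma(s,u)=(s,\Phi(s,u)),\qquad s\in R^\rho,\quad u\in R^l.$$
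At a point of rank $\rho$ we have $D_u\Phi=0$, and $\operatorname{Im}D\sigma$ is the graph of $D_s\Phi$.

Let $s(t)$ consist of the first $\rho$ components of $\gamma(t)$. Let $\varphi$ be a component of $\Phi$, and $y(t)$ the corresponding component of $\gamma(t)$. We must show that the pairs $(t,u)$ at which $\dot\gamma(t)$ exists and
$$\varphi(s(t),u)=y(t),\quad \nabla_u\varphi(s(t),u)=0,\quad \dot y(t)\ne\nabla_s\varphi(s(t),u)\cdot\dot s(t)\tag{1.6}$$
project onto a null set of values of $t$.

Take $\Lambda$ from (1.4) in dimension $\rho+l$. Given a pair satisfying (1.6), choose an integer $j$ with
$$|\dot s(t)|<j,\qquad |\dot y(t)-\nabla_s\varphi(s(t),u)\cdot\dot s(t)|>1/j,$$
and put $\eta=1/(4\Lambda j^2)$. Next choose a rational vector $b$ with $|\dot y(t)-b\cdot\dot s(t)|>1/j$, and a closed rational cube $B$ containing $(s(t),u)$, in the domain of $\varphi$, on which $|\nabla_s\varphi-b|\le\eta$. Finally, choose a rational interval $I$ containing $t$ such that, for $t'\in I$,
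$$|s(t')-s(t)|\le j|t'-t|,\qquad |y(t')-y(t)-b\cdot(s(t')-s(t))|\ge|t'-t|/j.$$

There are countably many choices of $(j,b,B,I)$. We fix one and consider only the pairs admitting it. Subtracting $b\cdot s$ from $\varphi$ and from $y$, we may suppose $b=0$. Writing $\Delta$ for differences between two of our pairs, we have
$$|\Delta t|\le j|\Delta y|,\qquad |\Delta s|\le j^2|\Delta y|.\tag{1.7}$$

Let $0<\epsilon\le\eta$. Cut the projection of $B$ on $R^l$ into at most $Cr^{-l}$ cubes $Q$ of side $r\le1$. Here and below, $C$ is independent of $r$, $\epsilon$ and $Q$. For two pairs with $u$-components in the same $Q$,
$$|\Delta y|\le\eta|\Delta s|+Cr\le\tfrac14|\Delta y|+Cr.$$
By (1.7), the points $(s(t),u)$ with $u\in Q$ therefore form a set $Z_Q$ of diameter at most $Cr$.

If $Z_Q$ is nonempty, let $H$ be the Taylor polynomial of $\varphi$ of degree $k$ at one of its points. The derivatives of order $k$ are uniformly continuous on $B$. Hence, for all small $r$ and all $Q$,
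$$|\varphi-H|\le\epsilon r^k,\qquad |\nabla\varphi-\nabla H|\le\epsilon r^{k-1}\quad\text{on }Z_Q.$$
In particular, $|\nabla_sH|\le2\eta$ and $|\nabla_uH|\le\epsilon r^{k-1}$ there.

Put $\kappa=\epsilon r^{k-1}/\eta$. As a polynomial in the variables $(s,\kappa u)$, $H$ has gradient of norm at most $3\eta$ on $Z_Q$. By (1.4), $Z_Q$ splits into at most $\Lambda$ parts, on each of which
$$|\Delta y|\le3\eta\Lambda\bigl(|\Delta s|+\kappa|\Delta u|\bigr)+2\epsilon r^k\le\tfrac34|\Delta y|+C\epsilon r^k.$$
By (1.7), the values of $t$ belonging to one part lie in an interval of length $C\epsilon r^k$. All the values of $t$ under consideration thus have outer measure at most $C\epsilon r^{k-l}\le C\epsilon$. Since $\epsilon$ is arbitrary, they form a null set. Q.E.D.

**2. Max functions.** We maximize over two variables: $u$, which ranges over a subset of $R^d$, and $w$, which ranges over an abstract space as in [4]. Either may be absent. We write $z=(x,u)$ and $\pi z=x$.

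(2.1) THEOREM. *Let $U\subset R^d$ be compact, let $W$ be sequentially compact, both nonempty, and let $g:R^n\times R^d\times W\to R$. Let $D(z,w)$ be compact subsets of $R^{n+d}$. Assume:*

(a) *$g$ is u.s.c. in $(z,w)$.*

(b) *$g$ is locally Lipschitz in $z$, with constants independent of $w$.*

(c) *There is a field $S$ of type $(k,e)$ on $R^n\times U$ such that, for every $h=(v,a)\in S(z)$ and $w\in W$, the vector $a$ is orthogonal to $N_U(u)$ and*
$$g'_z(z,w;h)=\max\{\zeta\cdot h:\zeta\in D(z,w)\}.$$

(d) *$D$ is u.s.c. and $\partial_zg(z,w)\subset D(z,w)$.*

*Let $f(x)$ be the maximum of $g(x,\cdot,\cdot)$ on $U\times W$, let $M(x)$ be the set of maximizers, and put*
$$P(x)=\{p:(p,q)\in D(x,u,w)\text{ for some }(u,w)\in M(x),\ q\in N_U(u)\},$$
$$L(x)=\bigcap\{\pi S(x,u):(u,w)\in M(x)\},\qquad E=\{x:L(x)\ne R^n\}.$$
*Then:*

(1) *$f$ is locally Lipschitz, and $\partial f(x)\subset\operatorname{co}P(x)$ for all $x$.*

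(2) *For all $x$ and all $v\in L(x)$, $f'(x;v)$ exists and*
$$f'(x;v)=f^\circ(x;v)=\max\{p\cdot v:p\in P(x)\}.$$

(3) *At each $x\notin E$, $f$ is regular and $\partial f(x)=\operatorname{co}P(x)$. The set $E$ has dimension at most $n-1+(d+e)/k$, and has measure $0$ if $k\ge d+e$.*

(4) *If $k\ge d+e$, then every curve $x(\cdot)$ satisfies, for almost all $t$, both $\dot x(t)\in L(x(t))$ and*
$$\frac d{dt}f(x(t))=p\cdot\dot x(t)\quad\text{for all }p\in P(x(t)).\tag{2.2}$$

REMARK. When $D=\partial_zg$, the equality in (c) says that $g$ is regular along $S$. Taking $d=e=0$ and $S\equiv R^n$ gives $E=\varnothing$, and we recover [4, Theorem 2.1] in full.

Without regularity, both the exceptional set and the condition on $q$ are needed. The first is shown by $g=-|x|$. For the second, take $g=-|x-u|$ and $U=[-1,1]$: then $f=0$ on $U$, although $\partial_xg(x,x)=[-1,1]$.

Upper estimates such as (1) are standard; see [5] and, for arbitrary index sets, [12]. An extension of Danskin's formula to essential suprema of functions smooth in $x$ is given in [9]. Sard's theorem was used to discard degenerate parameters in smooth programs by Spingarn and Rockafellar [13].

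Property (2.2) is the chain rule defining conservative fields [2]; see [7] for stratifiable functions and [15] for piecewise smooth ones. The closest result is that of Pauwels [11], who proved (2.2) when $g$ is definable and $D$ is a definable conservative field. He also showed that the chain rule for $g$ alone does not suffice. Definable problems with constraints depending on $x$, which we do not consider, are treated in [3]. Through the stratification theorem of [2], Pauwels' hypotheses give (c) with $e=0$ and every $k$. Here $g$ need not be definable, and $k=\max(1,d)$ suffices when $e=0$.

The proofs of (1) and (2) follow Clarke's argument, except that the maximizer is allowed to move.

PROOF. The maximum is attained by (a), and $f$ is locally Lipschitz by (b). For $x$ in a bounded set and $u$ near $U$, comparison with a nearest point of $U$ gives a constant $K$ such that
$$g(x,u,w)\le f(x)+Kd_U(u).\tag{2.3}$$

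Suppose $\nabla f(x)$ exists, and let $(u,w)\in M(x)$. Equality then holds in (2.3). Taking difference quotients in any direction $h=(v,a)$, we obtain
$$0\le\nabla f(x)\cdot v+(-g)^\circ_z(z,w;h)+Kd_U^\circ(u;a).$$
The right side is the support function of the compact convex set
$$\bigl(\{\nabla f(x)\}\times K\partial d_U(u)\bigr)-\partial_zg(z,w),$$
so this set contains $0$. Hence $(\nabla f(x),q)\in D(z,w)$ for some $q\in K\partial d_U(u)$.

Now let $x$ be arbitrary, and suppose $x_i\to x$ and $\nabla f(x_i)\to p$. Along a subsequence, the corresponding $(u_i,w_i,q_i)$ converge to some $(u,w,q)$. By (a) and the continuity of $f$, we have $(u,w)\in M(x)$. Upper semicontinuity gives $q\in K\partial d_U(u)\subset N_U(u)$ and $(p,q)\in D(x,u,w)$. Thus $p\in P(x)$, proving (1). We have not yet used (c).

Let $v\in L(x)$ and $p\in P(x)$, with $u,w,q$ as in the definition of $P(x)$. Choose $a$ with $h=(v,a)\in S(z)$. Since $a$ is orthogonal to $N_U(u)$, we have $q\cdot a=0$ and $d_U^\circ(u;a)=0$. In particular $d_U(u+\delta a)=o(\delta)$. By (2.3) and (c),
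$$\liminf_{\delta\downarrow0}\frac{f(x+\delta v)-f(x)}\delta\ge g'_z(z,w;h)\ge(p,q)\cdot h=p\cdot v.$$
By (1), some $p\in P(x)$ has $p\cdot v\ge f^\circ(x;v)$. The upper limit of the same quotient is at most $f^\circ(x;v)$, and (2) follows.

If $x\notin E$, then (2) holds for every $v$. Thus $f$ is regular at $x$ and $P(x)\subset\partial f(x)$, which with (1) gives the formula in (3).

Each $x\in E$ has the form $\pi\sigma(\omega)$, where $\sigma$ is one of the maps defining $S$, with domain in some $R^j$, and the rank $\rho$ of $D(\pi\sigma)(\omega)$ satisfies
$$\rho\le n-1,\qquad j-\rho\le d+e.$$
If $j=\rho$, the whole image of $\pi\sigma$ has dimension at most $n-1$. If $j>\rho$, we use Federer's theorem [8, 3.4.3]: a $C^k$ map on an open subset of $R^j$ sends its points of rank at most $\rho$ to a set of Hausdorff measure zero in dimension $\rho+(j-\rho)/k$. Taking the countable union over $\sigma$ and $\rho$ completes the proof of (3).

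Finally, let $k\ge d+e$ and apply (1.5) to each $\pi\sigma$. For almost all $t$ we obtain $\dot x(t)\in\pi S(x(t),u)$ for every $u\in U$, and so $\pm\dot x(t)\in L(x(t))$. By (2), the right and left derivatives of $f(x(\cdot))$ at such a $t$ are the maximum and the minimum of $p\cdot\dot x(t)$ over $P(x(t))$. They agree almost everywhere, since $f(x(\cdot))$ is absolutely continuous. Q.E.D.

**3. Composite and max-min functions.** We now describe a class of functions satisfying (c) that is stable under composition, maximization and minimization. "Definable" means definable in some o-minimal structure on the real field; semialgebraic sets and functions are examples.

(3.1) DEFINITION. A locally Lipschitz function $\psi:R^m\to R$ is *of type* $(k,e)$ if its graph carries a field $S_\psi$ of type $(k,e)$ such that
$$c=\zeta\cdot h\quad\text{whenever }(h,c)\in S_\psi(z,\psi(z))\text{ and }\zeta\in\partial\psi(z).$$

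A $C^k$ function is of type $(k,0)$. So is a definable locally Lipschitz function, for every $k$. Indeed, the projection formula of Bolte, Daniilidis, Lewis and Shiota [1] gives a finite partition of $R^m$ into $C^k$ submanifolds such that $\psi$ is $C^k$ on each, and every element of $\partial\psi(z)$ restricts on the tangent space to the differential of that restriction.

Let $U$ be nonempty, compact and definable, and apply this to $d_U$. Because $0\in\partial d_U(u)$ for $u\in U$, the tangent space at $u$ is orthogonal to all of $\partial d_U(u)$. We thus obtain a field $S_U$ of type $(k,0)$ on $U$ with $S_U(u)$ orthogonal to $N_U(u)$.

(3.2) PROPOSITION. (1) *If $\Phi:R^q\to R$ is of type $(k,e_0)$ and $\psi_i:R^m\to R$ is of type $(k,e_i)$ for $1\le i\le q$, then $\Phi(\psi_1,\dots,\psi_q)$ is of type $(k,e_0+\dots+e_q)$.*

(2) *If $\psi:R^m\times R^d\to R$ is of type $(k,e)$ and $U$ is nonempty, compact and definable, then $\max_{u\in U}\psi(x,u)$ and $\min_{u\in U}\psi(x,u)$ are of type $(k,(m+1)(d+e))$.*

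PROOF. Consider the set of points $(z,y,\Phi(y))$ with $y_i=\psi_i(z)$. By (1.3), the vectors $(h,b,c)$ with $(h,b_i)\in S_{\psi_i}$ and $(b,c)\in S_\Phi$ form a field of type $(k,\sum e_i)$ on it. They satisfy $b_i=\zeta_i\cdot h$ and $c=\alpha\cdot b$ for all $\zeta_i\in\partial\psi_i(z)$ and $\alpha\in\partial\Phi(y)$.

Deleting the middle component is therefore injective on the set and on each subspace. It yields a field of the same type on the graph of the composite. By [5, Theorem 2.3.9], the generalized gradient of the composite lies in the closed convex hull of the vectors $\sum\alpha_i\zeta_i$. Each of these has inner product $c$ with $h$, proving (1).

For (2), a change of sign reduces us to the maximum $f$. Consider the points $(x,u,f(x))$ with $u\in M(x)$. The vectors $(v,a,c)\in S_\psi$ with $a\in S_U(u)$ form a field of type $(k,e)$ on this set. By (1.3)(2), projecting to $(v,c)$ and intersecting over $u\in M(x)$ gives a field of the stated type on the graph of $f$.

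Let $(v,c)$ belong to this field, and let $p\in P(x)$, where $D=\partial\psi$. For the corresponding $u$ and $q$, there is $a\in S_U(u)$ with $c=p\cdot v+q\cdot a=p\cdot v$. The conclusion follows from (2.1)(1), whose proof did not use (c). Q.E.D.

(3.3) COROLLARY. *Let $U$ be nonempty, compact and definable, and let $\psi:R^{n+d}\to R$ be of type $(k,e)$. Let $g_0(z,w)$ satisfy* (a) *and* (b), *be regular in $z$, and have $\partial_zg_0$ u.s.c. (for example, $g_0=0$). Then Theorem (2.1) applies to*
$$g=g_0+\psi,\qquad D=\partial_zg_0+\partial\psi,$$
*with a field of type $(k,e)$. In particular, $f$ is regular with $\partial f=\operatorname{co}P$ almost everywhere, and (2.2) holds almost everywhere along every curve, in each of the following cases:*

(1) *$\psi=\Phi\circ G$, where $\Phi$ is definable and locally Lipschitz, $G$ is $C^k$, and $k\ge d$.*

(2) *$\psi$ is obtained from $C^\infty$ functions and definable locally Lipschitz functions by finitely many compositions, maximizations and minimizations, the latter two over nonempty compact definable sets.*

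*In case* (2), *the set where regularity or the formula for $\partial f$ fails has dimension at most $n-1$.*

PROOF. The projection $(h,c)\mapsto h$ is injective on $S_\psi$, so it gives a field of type $(k,e)$ on $R^{n+d}$. Let $S$ be its intersection with $R^n\times S_U(u)$, which has the same type by (1.3).

For $h\in S(z)$, the number $\zeta\cdot h$ is the same for all $\zeta\in\partial\psi(z)$. Thus $\psi^\circ(z;h)=-(-\psi)^\circ(z;h)=\zeta\cdot h$, and $\psi'(z;h)$ exists with this value. Together with the regularity of $g_0$, this gives (c). Hypothesis (d) follows from the sum rule [4, (1.12)] and the local boundedness of the summands.

By (3.2), we may take $e=0$ in case (1). In case (2), one value of $e$ serves for every $k$. Since $P$ does not depend on $S$, we may let $k\to\infty$ in the dimension estimate. Q.E.D.

For a max-min function, a finite degree of smoothness independent of $n$ is enough. No saddle point, uniqueness or nondegeneracy is assumed.

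(3.4) PROPOSITION. *Let $U\subset R^d$ and $V\subset R^l$ be nonempty, compact and definable. Let $G:R^{n+d+l}\to R$ be $C^k$, with $k\ge d+(d+1)l$, and put*
$$f(x)=\max_{u\in U}\min_{v\in V}G(x,u,v).$$
*Let $P(x)$ consist of the convex combinations $\sum\lambda_i\nabla_xG(x,u,v_i)$ for which $u$ attains the maximum, each $v_i$ minimizes $G(x,u,\cdot)$ on $V$, and*
$$\sum\lambda_i\nabla_uG(x,u,v_i)\in N_U(u).$$
*Then (2.2) holds almost everywhere along every curve, and $\partial f(x)=P(x)=\{\nabla f(x)\}$ for almost all $x$.*

PROOF. Put $g=\min_vG$. By [4, Theorem 2.1] applied to $-G$, this $P$ is the one in (2.1) for $D=\partial g$. Hence $\partial f\subset\operatorname{co}P$.

Let $A$ be the set of $(x,y,u,v_0,\dots,v_d)$ with $u\in U$, $v_i\in V$, and $y=G(x,u,v_i)$ for all $i$. By (1.2) and (1.3), the vectors $(\xi,c,a,b_0,\dots,b_d)$ satisfying
$$a\in S_U(u),\qquad b_i\in S_V(v_i),\qquad c=\nabla G(x,u,v_i)\cdot(\xi,a,b_i)\tag{3.5}$$
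form a field of type $(k,0)$ on $A$. The projection onto $(x,y)$ has kernel of dimension $d+(d+1)l\le k$.

Apply (1.5) to the projected maps and the curve $(x(t),f(x(t)))$. For almost all $t$, at every point of $A$ above $(x(t),f(x(t)))$, the system (3.5) has a solution with $\xi=\dot x(t)$ and $c=(d/dt)f(x(t))$.

Suppose $p\in P(x(t))$ is a combination of at most $d+1$ terms. Repeating terms if necessary, we obtain such a point of $A$. Each $v_i$ is a minimizer and $d_V(v_i\pm\delta b_i)=o(\delta)$, so $\nabla_vG(x,u,v_i)\cdot b_i=0$. Average the last equations of (3.5) with weights $\lambda_i$. Since $a$ is orthogonal to $N_U(u)$, the result is $c=p\cdot\dot x(t)$.

For a longer combination, fix the $v_i$ and the value of $\sum\lambda_i\nabla_uG$. The admissible weights form a polytope defined by nonnegativity and $d+1$ equations. Its vertices have at most $d+1$ nonzero entries, so (2.2) follows by convexity.

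For each $i$, consider the set of $x$ where $\nabla f(x)$ exists and differs in its $i$th component from some element of $P(x)$. The graph of $N_U$ is definable, hence Borel. Our set is thus the projection of a Borel set, and is measurable. By (2.2), it meets each line parallel to the $i$th axis in a null set. Fubini's theorem gives the last assertion. Q.E.D.

We do not know the least value of $k$ for which (3.4) holds.

**4. Sharpness.** The bounds in Theorem (2.1) are exact. The examples adapt Whitney's construction of a function with many critical values [16]. In them $W$ is a point, $U=[0,1]^d$ and $D=\partial g$, so that (3.3) applies to any $g$ of type $(k,e)$.

(4.1) PROPOSITION. *Let $d\ge1$.*

(1) *If $k\ge d+e$ and $\tau<(d+e)/k$, there is a $g$ of type $(k,e)$ for which $f$ fails to be regular on a set of dimension at least $n-1+\tau$.*

(2) *If $k<d+e$, there is a $g$ of type $(k,e)$ such that, throughout the slab $0<x_1<1$, $f(x)=0$ while $P(x)$ contains one of $\pm(1,0,\dots,0)$. Thus both the formula for $\partial f$ and (2.2) fail there.*

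*When $e=0$, these functions $g$ are minima of two $C^k$ functions.*

PROOF. We may take $n=1$, since in general we let $g$ depend on $x$ only through $x_1$.

Fix $k<s<k+1$ and $0<\lambda<1/2$, and put $\mu=\lambda^s$. Let $\Gamma$ be the set of sums $\sum_{j\ge1}\epsilon_j\lambda^j$ with digits $\epsilon_j\in\{0,1\}$. For $u\in\Gamma^m$, let $n_j(u)\in\{0,\dots,2^m-1\}$ be the integer whose binary digits are the $j$th digits of the coordinates of $u$. Define
$$\phi_m(u)=\sum_{j\ge1}n_j(u)\mu^j,\qquad K_m=\phi_m(\Gamma^m),\qquad K_0=\{0\}.$$
Then $K_e+2^eK_d=K_{d+e}$. We call this set $K$.

Points whose digits first differ at place $j$ are at least $\lambda^j(1-2\lambda)/(1-\lambda)$ apart. Therefore
$$|\phi_m(u)-\phi_m(u')|\le C|u-u'|^s\tag{4.2}$$
on $\Gamma^m$. By Whitney's extension theorem [14, Chapter VI, Theorem 4], $\phi_m$ extends to a $C^{k,s-k}$ function on $R^m$ whose derivatives of orders $1,\dots,k$ vanish on $\Gamma^m$. With a larger constant, (4.2) then holds whenever $u'\in\Gamma^m$.

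Let $\Theta$ be the regularized distance to $\Gamma^d$ [14, Chapter VI, Theorem 2]. It is comparable to the distance, smooth off $\Gamma^d$, and satisfies $|D^\alpha\Theta|\le C_\alpha\Theta^{1-|\alpha|}$ there. Hence $\beta=C'\Theta^s$ is $C^k$ and vanishes with its gradient on $\Gamma^d$. Put $\phi=2^e\phi_d$. By (4.2), we can choose $C'$ so that $\beta(u)\ge|\phi(u)-\phi(u')|$ whenever $u'$ is a point of $\Gamma^d$ nearest to $u$. Set
$$g(x,u)=-d_{K_e}(x-\phi(u))-\beta(u).$$

The function $d_{K_e}$ is of type $(k,e)$. Above $K_e$ we use the zero subspace, supplied by the map $\omega\mapsto(\phi_e(\omega),0)$. Above the countably many midpoints of gaps we use the zero subspace, supplied by maps on $R^0$. Elsewhere we use the tangent line. By (3.2), $g$ is of type $(k,e)$. For $e=0$ it is the minimum of the two functions $\pm(x-\phi(u))-\beta(u)$.

The choice of $\beta$ gives $g(x,u)\le g(x,u')$. The maximum may therefore be taken over $\Gamma^d$, and $f=-d_K$.

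Suppose $k\ge d+e$. Then $\mu<2^{-(d+e)}$, and $K$ is a Cantor set consisting of $2^{d+e}$ disjoint copies of itself with ratio $\mu$. Its dimension is
$$\frac{(d+e)\log2}{s\log(1/\lambda)},$$
which exceeds $\tau$ when $s$ is near $k$ and $\lambda$ is near $1/2$. Every $x\in K$ is a limit of points where $f$ has derivative $1$, so $f^\circ(x;1)=1$. But $f$ has a maximum at $x$, so its right difference quotients there are nonpositive. This proves (1).

Suppose $k<d+e$. Then $s<d+e$, and we may take $\lambda=2^{-(d+e)/s}$. Now $K=[0,1]$, so $f$ vanishes on $[0,1]$. Since $d\ge1$, we have $2^e\mu<1$, and $K_e$ is null. Consequently, on a dense set,
$$\nabla g(x,u)=\pm(1,-\nabla\phi(u))-(0,\nabla\beta(u)).$$
Given $x\in(0,1)$, choose a maximizer $u\in\Gamma^d$. Passing to the limit shows that $\partial g(x,u)$ contains $(1,0)$ or $(-1,0)$. As $0\in N_U(u)$, this proves (2). Q.E.D.

## REFERENCES

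1. J. Bolte, A. Daniilidis, A. Lewis and M. Shiota, *Clarke subgradients of stratifiable functions*, SIAM J. Optim. 18 (2007), 556–572.
2. J. Bolte and E. Pauwels, *Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning*, Math. Program. 188 (2021), 19–51.
3. J. Bolte, E. Pauwels and C. Traoré, *The adjoint state method for parametric definable optimization without smoothness or uniqueness*, arXiv:2603.26503, 2026.
4. F. H. Clarke, *Generalized gradients and applications*, Trans. Amer. Math. Soc. 205 (1975), 247–262.
5. ———, *Optimization and nonsmooth analysis*, Wiley, New York, 1983.
6. J. M. Danskin, *The theory of max-min and its application to weapons allocation problems*, Springer-Verlag, New York, 1967.
7. D. Davis, D. Drusvyatskiy, S. Kakade and J. D. Lee, *Stochastic subgradient method converges on tame functions*, Found. Comput. Math. 20 (2020), 119–154.
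8. H. Federer, *Geometric measure theory*, Springer-Verlag, New York, 1969.
9. N. Katzourakis, *Semi-differentiability of generalised $L^\infty$ envelopes with applications to supremal functionals*, arXiv:2609.27918, 2026.
10. K. Kurdyka and A. Parusiński, *Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture*, Adv. Stud. Pure Math. 43 (2006), 137–177.
11. E. Pauwels, *Conservative parametric optimality and the ridge method for tame min-max problems*, Set-Valued Var. Anal. 31 (2023).
12. P. Pérez-Aros, *Subdifferential formulae for the supremum of an arbitrary family of functions*, SIAM J. Optim. 29 (2019), 1714–1743.
13. J. E. Spingarn and R. T. Rockafellar, *The generic nature of optimality conditions in nonlinear programming*, Math. Oper. Res. 4 (1979), 425–430.
14. E. M. Stein, *Singular integrals and differentiability properties of functions*, Princeton Univ. Press, Princeton, N. J., 1970.
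15. C. Traoré, *Piecewise smooth functions and conservative fields: calculus for nonsmooth nonconvex optimization beyond stratification*, arXiv:2607.13973, 2026.
16. H. Whitney, *A function not constant on a connected set of critical points*, Duke Math. J. 1 (1935), 514–517.
17. Y. Yomdin, *The geometry of critical and near-critical values of differentiable mappings*, Math. Ann. 264 (1983), 495–515.
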